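\documentclass[]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\w{\omega}
\def\SO{\operatorname{SO}}
\def\SE{\operatorname{SE}}
\def\dist{\operatorname{dist}}
\def\diam{\operatorname{diam}}
\def\vol{\operatorname{vol}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\I{\mathcal{I}}
\def\G{\mathcal{G}}
\def\Z{\mathcal{Z}}
\def\Y{\mathcal{Y}}
\def\B{\mathcal{B}}
\def\iso{\mathsf{e}}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{\bf Sharp Sensitivity Exponents of Vision-Aided \\ Inertial Navigation under Bounded Bias Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of scales, gravity directions and camera alignments that are compatible with noise-free visual and inertial data, when the inertial biases drift at a rate of at most $\epsilon$. Hernandez, Tsotsos and Soatto bounded this set from above for motions that contain three special maneuvers. Assuming, as they do, that vision fixes the camera trajectory up to a similarity, we find the exact order of its size for every fixed $C^3$ motion on a compact time interval, or on an unbounded one if the motion has bounded rates. If the constant-bias problem has a unique solution, even when zero scale is allowed, the diameter has order $\epsilon$ or $\sqrt\epsilon$. Otherwise it does not tend to zero. The volume is infinite or has order $\epsilon^9$, $\epsilon^{17/2}$ or $\epsilon^8$. All of these cases occur. The lower bounds assume that the true drift is at most $\rho\epsilon$ for a fixed $\rho<1$. Moreover, on compact sets of parameters with positive scale, each compatible solution is within $O(\sqrt\epsilon)$ of a constant-bias solution, unless the platform spins at a constant nonzero angular velocity. For such spins the bound is $O(\epsilon^{1/4})$, and one of them attains it.
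\end{abstract}

\section{Introduction}

We consider a platform that carries a monocular camera and an inertial measurement unit (IMU), and ask how accurately its trajectory is determined by their outputs. The pose of the camera on the platform is unknown, and so are the IMU biases. Most observability analyses take the biases to be constant, or driven by a noise that is set to zero \cite{mirzaei,kellyS,jonesS}. Hernandez, Tsotsos and Soatto \cite{hts} proposed to regard the bias rates as unknown inputs of size at most $\epsilon$. The data then determine a {\em set} of trajectories, and the problem is to measure it.

The main theorem of \cite{hts}, its Claim 1, gives four upper bounds, for the errors in rotational alignment, scale, translational alignment and tilt. It assumes prior bounds on scale and translational alignment. Its proof uses three time windows, in each of which certain derivatives of the orientation are at most $\epsilon$, and in two of which the platform is almost in free fall. The four bounds are proved to be necessary for indistinguishability; no lower bound on the size of the set is proved. This leaves open how large the set really is, and what happens under other motions.

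{\em The first result of this paper is a classification, with matching upper and lower bounds on diameter and volume, that needs no excitation condition and no prior bounds} (Claim \ref{claim-main}). It covers every motion with the regularity of Section \ref{sect-mech}; the lower bounds require a margin between the true drift and $\epsilon$. In particular, there are motions that are observable with constant biases, for which drift causes an uncertainty of order $\sqrt\epsilon$. If the uncertainty tends to zero at all, it never does so more slowly.

{\em The second result also covers unobservable motions, such as planar driving.} On compact sets of parameters with positive scale, drift enlarges the constant-bias ambiguity by $O(\sqrt\epsilon)$, with the exception of constant spins, where the sharp bound is $O(\epsilon^{1/4})$ (Claim \ref{claim-holder}). We also give bounds with explicit constants, under excitation conditions that do not involve $\epsilon$ (Claim \ref{claim-explicit}).

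\subsection*{Related work}

The model, the description of the visual ambiguity, and the method of solving for the biases of a competing trajectory all come from \cite{hts}. Its theorem is the closest result that we know, and is the one relied on in the later study \cite{tsuei}. Rank tests have identified degenerate motions, among them rotation about one axis \cite{mirzaei,yang19} and constant acceleration in the body frame \cite{wuR}, and have been extended to full self-calibration \cite{yang22} and to unconstrained unknown inputs \cite{martinelliUI}. Recent work quantifies the Fisher information on scale \cite{hailu} and examines the identifiability of delays \cite{kelly26}. These works do not give the size of the ambiguity under bounded drift. Martinelli \cite{martinelli14} showed that, with known alignment, the problem has one, two or infinitely many solutions. We borrow his device of intersecting the solutions of a linear system with the sphere of admissible gravity vectors.

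That {\em some} H\"older bound holds for each motion follows from {\L}ojasiewicz's inequality \cite{luoP}. The exponent $1/2$ is known for linear constraints together with a single quadratic equation \cite{luoS}, and slow rates under a singular linearization are familiar in statistics \cite{rotnitzky}. In our problem both gravity and the alignment rotation obey quadratic equations, so these results do not give the exponent. The main work is to show that rigid-body kinematics restricts how the equations can meet (Lemmas \ref{lem-multi} and \ref{lem-skew}).

\subsection{Notation}

We follow \cite{hts}. A pose is $g=(R,T)\in\SE(3)$, its scaled version is $\sigma(g)=(R,\sigma T)$, and $\widehat\w x=\w\times x$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Time ranges over an interval $J$ of positive, possibly infinite, length. For functions on $J$,
\[
[h]\doteq\sup_{t\in J}|\dot h(t)|,\qquad h_1\equiv h_2\ \text{ means that $h_1-h_2$ is constant.}
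\]
We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$.

\subsection{Mechanization equations and sensor model}\label{sect-mech}

Let $g(t)=(R(t),T(t))$ be the pose of the IMU and $\gamma\ne0$ the gravity vector. Put
\[
\widehat\w\doteq R^T\dot R,\qquad L\doteq R^T\ddot R=\dot{\widehat\w}+\widehat\w^2,\qquad a\doteq R^T\ddot T,\qquad f\doteq a-R^T\gamma .
\]
A {\em motion} is a $C^3$ curve $g:J\to\SE(3)$ for which $\w,\dot\w,\ddot\w$ and $\dot a$ are bounded. Boundedness is automatic if $J$ is compact. The IMU reports
\[
\w_{\rm imu}=\w+\w_b,\qquad \alpha_{\rm imu}=f+\alpha_b,
\]
where the biases are $C^1$ and satisfy $[\w_b]\le\epsilon$ and $[\alpha_b]\le\epsilon$.

\subsection{Imaging model and alignment}

The camera measures the perspective projections of $g_{cb}\,g(t)^{-1}X^i$, where the points $X^i$ and the alignment $g_{cb}$ are unknown constants. For constant $g_A=(R_A,T_A)$, $g_B=(R_B,T_B)$ and $\sigma>0$, the same images are produced by
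\begin{equation}\label{eq-visual}
\tilde g(t)=\sigma(g_Bg(t)g_A),\qquad \tilde g_{cb}=\sigma(g_{cb}g_A),\qquad \tilde X^i=\sigma(g_BX^i).
\end{equation}
As in Claim 1 of \cite{hts}, the competing trajectories are those of the form \eqref{eq-visual}. In other words, we assume that vision determines the camera trajectory up to a similarity.

\subsection{Model reduction}

No sensor detects a global translation or a rotation about gravity. Modulo this gauge, a competitor is described by
\[
\xi=(Q,\sigma,p,\eta)\doteq(R_A,\ \sigma,\ \sigma T_A,\ R_B^T\gamma)\ \in\ \G\doteq\SO(3)\times[0,\infty)\times\RR^3\times\{\eta\in\RR^3:|\eta|=|\gamma|\}.
\]
The truth is $\xi_0=(I,1,0,\gamma)$. We include $\sigma=0$ because competitors can accumulate there. Distance and nine-dimensional volume on $\G$ are induced by the ambient space $\RR^{3\times3}\times\RR\times\RR^3\times\RR^3$.

From $\tilde R=R_BRQ$ and $\ddot{\tilde T}=R_B(\ddot Rp+\sigma\ddot T)$ we get $\tilde\w=Q^T\w$ and $\tilde f=Q^T(\sigma a+Lp-R^T\eta)$. So the competitor reproduces the IMU data exactly when its biases are $\w_b+Q^Tr_\w$ and $\alpha_b+Q^Tr_\alpha$, where
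\begin{equation}\label{eq-res}
r_\w\doteq(Q-I)\w,\qquad r_\alpha\doteq Qf-\sigma a-Lp+R^T\eta=(Q-\sigma I)f-Lp-R^T(\sigma\gamma-\eta).
\end{equation}
The {\em indistinguishable set} is therefore
\[
\I_\epsilon=\bigl\{\xi\in\G:\ \sigma>0,\ \ [\w_b+Q^Tr_\w]\le\epsilon,\ \ [\alpha_b+Q^Tr_\alpha]\le\epsilon\bigr\}.
\]
Let $\Phi(\xi)\doteq\max\{[r_\w],[r_\alpha]\}$. If the true biases satisfy $[\w_b],[\alpha_b]\le\rho\epsilon$ with $\rho\le1$, the triangle inequality gives
\begin{equation}\label{eq-sandwich}
\{\xi\in\G:\sigma>0,\ \Phi(\xi)\le(1-\rho)\epsilon\}\ \subset\ \I_\epsilon\ \subset\ \{\xi\in\G:\Phi(\xi)\le2\epsilon\}.
\end{equation}

\section{Analysis of the model}

The answer depends on two features of the motion. The first is the {\em constant-bias ambiguity}
\[
\Z\doteq\{\xi\in\G:\Phi(\xi)=0\}.
\]
The second is the {\em rank defect} $k$ of the linearization of \eqref{eq-res} at $\xi_0$. This is the dimension of the space of $(n,s,p,v)\in\RR^3\times\RR\times\RR^3\times\gamma^\perp$ such that
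\[
n\times\w\equiv0,\qquad n\times f\equiv sa+Lp+R^Tv .
\]

\begin{claim}[Size of the Indistinguishable Set]\label{claim-main}
Fix a motion and $\rho\in[0,1)$, and let the true biases satisfy $[\w_b],[\alpha_b]\le\rho\epsilon$. Exactly one of the following cases holds. The estimates are valid for all sufficiently small $\epsilon>0$, with constants that depend only on the motion, $\gamma$ and $\rho$.
\begin{enumerate}
\item[(a)] $\Z=\{\xi_0\}$. Then $k\le2$, and
\[
\diam\I_\epsilon\asymp\begin{cases}\epsilon&\text{if }k=0,\\ \sqrt\epsilon&\text{if }k=1,2,\end{cases}
\qquad\qquad \vol\I_\epsilon\asymp\epsilon^{9-k/2}.
\]
\item[(b)] $\Z$ is finite and is not a singleton. Then at most two of its points have $\sigma>0$, and $\diam\I_\epsilon\asymp1$, $\vol\I_\epsilon\asymp\epsilon^9$.
\item[(c)] $\Z$ is an ellipse or an arc of an ellipse. Then $\diam\I_\epsilon\asymp1$ and $\vol\I_\epsilon\asymp\epsilon^8$.
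\item[(d)] $\Z$ contains a ray, which happens if and only if $sa+Lp\equiv0$ for some $(s,p)\ne0$. Then $\I_\epsilon$ has infinite diameter and volume.
\end{enumerate}
The upper bounds also hold for $\rho=1$. Each case occurs, as does each of $k=0,1,2$ in (a).
\end{claim}

All points of $\I_\epsilon$ produce the same data. On these data, the worst-case error of any estimator is thus at least half the diameter, while any point of $\I_\epsilon$ errs by at most the diameter. In (a) with $k>0$, the rank test fails although the constant-bias solution is unique, and the accuracy drops from $\epsilon$ to $\sqrt\epsilon$.

In cases (b)--(d), part of the state may still be recoverable. The relevant quantity is then the distance from $\Z$.

\begin{claim}[Distance from the Constant-Bias Ambiguity]\label{claim-holder}
Fix a motion and a compact set $\B\subset\G\cap\{\sigma>0\}$. There is a constant $C$ such that, for all $\epsilon>0$, all true biases with $[\w_b],[\alpha_b]\le\epsilon$, and all $\xi\in\I_\epsilon\cap\B$,
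\[
\dist(\xi,\Z)\le\begin{cases}C\epsilon^{1/4}&\text{if $\w$ is a nonzero constant,}\\ C\epsilon^{1/2}&\text{otherwise.}\end{cases}
\]
In each of the two classes there are a motion and a set $\B$ for which the exponent cannot be increased.
\end{claim}

To obtain explicit constants, put $H(s,p,v)\doteq[sa+Lp+R^Tv]$ for $(s,p,v)\in\RR^7$, and define
\[
m_\w\doteq\inf_{|n|=1}[n\times\w],\quad
m_T\doteq\inf_{|(s,p)|=1}H(s,p,0),\quad
m_\gamma\doteq\inf_{s,\,p,\,|v|=1}H,\quad
m_\parallel\doteq\inf_{s,\,p,\,\gamma\cdot v=1}H .
\]

\begin{claim}[Explicit Bounds]\label{claim-explicit}
Let $m_\w>0$, $\epsilon>0$ and $[\w_b],[\alpha_b]\le\epsilon$, and put $\Delta\doteq2\epsilon(1+[f]/m_\w)$. With the convention $1/0=\infty$, every point of $\I_\epsilon$ satisfies
\begin{gather*}
\|I-R_A\|\le\frac{2\epsilon}{m_\w},\qquad
|(I-R_B^T)\gamma|\le\Gamma\doteq\min\Bigl\{\frac{\Delta}{m_\gamma},\sqrt{\frac{2\Delta}{m_\parallel}}\Bigr\},\\
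|(\sigma-1,\ \sigma T_A)|\le\frac{\Delta+\Gamma\sup_J|\w|}{m_T}.
\end{gather*}
\end{claim}

The first inequality is essentially that of \cite{hts}. The others replace its remaining three, without special windows or prior bounds. If $m_T,m_\gamma>0$ they are linear in $\epsilon$. By comparison, on the third window of \cite{hts} one has $|\w|^2\le\|\ddot R\|\le\epsilon$. The tilt bound given there divides by the excitation of $\w$ on that window, so it is always at least of order $\sqrt\epsilon$.

The model of \cite{hts} also imposes $|\ddot\w_b|\le\epsilon$. We do not need this, but Claims \ref{claim-main} and \ref{claim-holder} remain true with it. Indeed, for either sensor one may replace $[\cdot]$ by any rotation-invariant seminorm that is finite on the residuals and vanishes exactly on constants, such as $\max\{[h],[\dot h]\}$ for the gyro. Then \eqref{eq-sandwich} persists, and $\Phi$ changes by a bounded factor because the residuals lie in a finite-dimensional space.

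The proofs are in the appendices, apart from the examples that follow.

\section{Validation on explicit motions}\label{sect-examples}

A precessing platform exhibits every case of Claim \ref{claim-main}. Take unit vectors $n,m$ with $c\doteq n\cdot m\in(0,1)$, and let
\[
R(t)=e^{t\widehat n}e^{t\widehat m},\qquad\text{so that}\qquad \w(t)=e^{-t\widehat m}n+m .
\]
Since $\dot\w$ spans a plane, the gyro equation forces $Q=I$, both exactly and in the linearization. The vector $Rm=e^{t\widehat n}m$ has second derivative $cn-Rm$, so $Lm\equiv cR^Tn$. By Lemma \ref{lem-multi} below, the only solutions of $Lp\equiv R^Tu$ are the multiples of $(m,cn)$. The remaining equation is linear:
\begin{equation}\label{eq-example}
(\sigma-1)a+Lp\equiv R^T(\eta-\gamma).
\end{equation}
Its solutions with $|\eta|=|\gamma|$ and $\sigma\ge0$ form $\Z$, and those with $\eta-\gamma\perp\gamma$ form a space of dimension $k$. We may prescribe $a$ freely, by integrating $\ddot T=Ra$.

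\begin{enumerate}
\item Let $a=\sin(3t)e_1$. The entries of $R$ and $L$ are trigonometric polynomials of degree at most two, so the solutions of \eqref{eq-example} are $\sigma=1$, $p=\tau m$, $\eta=\gamma+\tau cn$, with $\tau\in\RR$. If $n\perp\gamma$, we are in case (a) with $k=1$. Otherwise $\Z$ has two points, which is case (b).
\item Let $\ddot T=d$ be constant, with $d$ and $n$ linearly independent. The solutions are $p=\tau m$, $\eta=\gamma+(\sigma-1)d+\tau cn$. If $d$ and $n$ are both orthogonal to $\gamma$, we are in case (a) with $k=2$. Otherwise we are in case (c).
\item If $\ddot T=0$, we are in case (d).
\item Take a motion on a compact interval that follows the first example on two disjoint subintervals, with non-parallel choices of $m$. Then $\sigma=1$, $p=0$, $\eta=\gamma$ is the only solution, which is case (a) with $k=0$.
\end{enumerate}

Thus precession about a horizontal axis can produce the $\sqrt\epsilon$ law. To first order, an error in the lever arm imitates a tilt, and only the known length of $\gamma$ separates them. This also shows that the exponent $1/2$ in Claim \ref{claim-holder} is sharp. A motion with exponent $1/4$ is given in Appendix \ref{app-single}.

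\section{Discussion}

For the model of \cite{hts}, and with a margin on the true drift, the order of the diameter and volume of the indistinguishable set can be read off from the constant-bias ambiguity and one rank. Neither suffices alone: the rank does not see a second solution, and uniqueness does not distinguish $\epsilon$ from $\sqrt\epsilon$.

The constants depend on the motion, and we claim no uniformity as it approaches the boundary between two cases. Image noise, stochastic IMU noise, time offsets, and scenes too poor to determine the camera trajectory up to a similarity are outside the analysis.

\begin{thebibliography}{99}
\bibitem{hailu} H. Hailu, B. Gebregziabher, S. Gudipudi, and M. Bhatta. Quantifying motion excitation for metric scale observability in monocular visual-inertial odometry. arXiv:2603.26740, 2026.
\bibitem{hts} J. Hernandez, K. Tsotsos, and S. Soatto. Observability, identifiability and sensitivity of vision-aided inertial navigation. In {\em Proc. IEEE ICRA}, pages 2319--2325, 2015. Version with proofs: arXiv:1311.7434.
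\bibitem{jonesS} E. S. Jones and S. Soatto. Visual-inertial navigation, mapping and localization: A scalable real-time causal approach. {\em Int. J. Robotics Research}, 30(4):407--430, 2011.
\bibitem{kelly26} J. Kelly. On the identifiability of aided inertial navigation under measurement delays: A geometric approach. arXiv:2606.29123, 2026.
\bibitem{kellyS} J. Kelly and G. S. Sukhatme. Visual-inertial sensor fusion: Localization, mapping and sensor-to-sensor self-calibration. {\em Int. J. Robotics Research}, 30(1):56--79, 2011.
\bibitem{luoP} Z.-Q. Luo and J.-S. Pang. Error bounds for analytic systems and their applications. {\em Mathematical Programming}, 67:1--28, 1994.
\bibitem{luoS} Z.-Q. Luo and J. F. Sturm. Error bounds for quadratic systems. In {\em High Performance Optimization}. Kluwer, 2000.
\bibitem{martinelli14} A. Martinelli. Closed-form solution of visual-inertial structure from motion. {\em Int. J. Computer Vision}, 106(2):138--152, 2014.
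\bibitem{martinelliUI} A. Martinelli. Nonlinear unknown input observability: The general analytic solution. arXiv:1704.03252, 2017.
\bibitem{mirzaei} F. M. Mirzaei and S. I. Roumeliotis. A Kalman filter-based algorithm for IMU-camera calibration: Observability analysis and performance evaluation. {\em IEEE Trans. Robotics}, 24(5):1143--1156, 2008.
\bibitem{rotnitzky} A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. {\em Bernoulli}, 6(2):243--284, 2000.
\bibitem{tsuei} S. Tsuei and S. Soatto. Quantifying VIO uncertainty. arXiv:2303.16386, 2023.
\bibitem{wuR} K. J. Wu and S. I. Roumeliotis. Unobservable directions of VINS under special motions. Technical Report 2016-002, MARS Laboratory, University of Minnesota, 2016.
\bibitem{yang19} Y. Yang, P. Geneva, K. Eckenhoff, and G. Huang. Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration. {\em IEEE Robotics and Automation Letters}, 4(2):2070--2077, 2019.
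\bibitem{yang22} Y. Yang, P. Geneva, X. Zuo, and G. Huang. Online self-calibration for visual-inertial navigation systems: Models, analysis and degeneracy. arXiv:2201.09170, 2022.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Definitions}

\begin{defn}[Types of Rotation]
A motion is {\bf single-axis} if $\w(J)$ lies in a line through the origin. It is {\bf skew} if $\w$ is not constant and $\w(J)$ lies in a line that misses the origin. It is {\bf multi-axis} if the vectors $\dot\w(t)$ span at least a plane.
\end{defn}

Every motion has exactly one of these types. A change of body or spatial axes acts isometrically on the parameters, so we choose axes freely; in particular, $\gamma$ need not be along $e_3$. For $x\in\RR^3$ put $x_\perp\doteq x_1+ix_2$. For $\zeta\in\CC$, let $Q_\zeta$ be the map $(x_\perp,x_3)\mapsto(\zeta x_\perp,x_3)$. It is affine in $\zeta$, and is a rotation when $|\zeta|=1$.

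The residuals \eqref{eq-res} are affine in $\xi$ and vanish at $\xi_0$. Hence $\Phi(\xi)=N(\xi-\xi_0)$ for a seminorm $N$ on the ambient space, and $\Phi$ is Lipschitz. Below, $\xi$ ranges over a compact set $\B\subset\G$, we write
\[
\delta\doteq\Phi(\xi),
\]
and the constants in $O(\cdot)$ depend on the motion, $\gamma$ and $\B$. Since $\B$ is bounded, distance estimates need only be proved for small $\delta$. We use three elementary facts, often without comment.
\begin{enumerate}
\item[(F1)] A seminorm on a finite-dimensional space is comparable to the distance from its kernel.
\item[(F2)] If $|n|=1$, $\sigma\ge0$, $Q\in\SO(3)$ and $|Qn-\sigma n|\le\delta$, then $|\sigma-1|\le\delta$ and $Q$ is within $O(\delta)$ of a rotation about $n$. (Compose $Q$ with a smallest rotation taking $Qn$ to $n$.)
\item[(F3)] A rotation is a Lipschitz function of the images of two fixed independent vectors. (It preserves cross products.)
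\end{enumerate}

Finally, let (E) be the condition that $sa+Lp\equiv0$ only for $(s,p)=0$. It fails for single-axis motions, since $L$ annihilates the axis. Let $\G^*$ be defined like $\G$, but with $\sigma\in\RR$. On $\G^*$ we have $[\sigma a+Lp]\le\Phi+C$, so under (E) the sublevel sets of $\Phi$ in $\G^*$ are compact.

\subsection{Preliminary claims}

\begin{lemma}\label{lem-sphere}
Let $S$ be a sphere in a Euclidean space and $A$ an affine subspace through $x_0\in S$. Let $x\in A$ satisfy $\dist(x,S)\le\delta\le1$. If $A$ lies in the tangent space of $S$ at $x_0$, then $|x-x_0|=O(\sqrt\delta)$. Otherwise $A\cap S$ is a sphere of positive radius and dimension $\dim A-1$, and $\dist(x,A\cap S)=O(\delta)$.
\end{lemma}
\begin{proof}
Center $S$ at the origin, let $c$ be the point of $A$ nearest to the origin, and put $r=|x_0-c|$. By Pythagoras, $|x-c|^2-r^2=|x|^2-|x_0|^2=O(\delta)$. The first case is $r=0$ and the second is $r>0$.
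\end{proof}

\begin{lemma}\label{lem-multi}
For a multi-axis motion, the solutions $(p,u)\in\RR^3\times\RR^3$ of $Lp\equiv R^Tu$ form a space of dimension at most one.
\end{lemma}
\begin{proof}
If $(0,u)$ is a solution with $u\ne0$, then $R^Tu$ is constant and $\w$ is parallel to it, which is excluded. So if the dimension is at least two, the vectors $p$ fill at least a plane, which we take to be spanned by $e_1,e_2$. Then $\ddot Re_j=u_j+Rc_j$ for $j=1,2$ and constant $u_j,c_j$. Differentiating,
\begin{equation}\label{eq-jerk}
Me_j=\w\times c_j\quad(j=1,2),\qquad
M\doteq R^T\dddot R=\ddot{\widehat\w}+\dot{\widehat\w}\,\widehat\w+2\,\widehat\w\,\dot{\widehat\w}+\widehat\w^3 .
\end{equation}
The vectors $\ddot\w\times e_1$ and $\ddot\w\times e_2$ determine $\ddot\w$ linearly. Thus
\begin{equation}\label{eq-ode}
\ddot\w=A(\w)\dot\w+b(\w)
\end{equation}
with polynomial $A$ and $b$, and $\w$ is real-analytic. Let $D\subset\CC$ be the disc of convergence of its Taylor series at an interior time $t_0$. The equations for $\w$ in \eqref{eq-jerk} and \eqref{eq-ode} persist on $D$.

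The upper left block of $\widehat\w^2$ is
\[
W=\begin{pmatrix}-\w_2^2-\w_3^2&\w_1\w_2\\ \w_1\w_2&-\w_1^2-\w_3^2\end{pmatrix}.
\]
On $\CC^3$ it vanishes only at $\w=0$, so $|\w|^2\le C|W|$ by homogeneity. Since $M+M^T=3\frac{d}{dt}\widehat\w^2$, equation \eqref{eq-jerk} shows that $\dot W$ is a linear function of $\w$. Hence $|\dot W|\le C|W|^{1/2}$, and $(1+|W|^2)^{1/4}$ has bounded derivative along the rays from $t_0$. It follows that
\[
|\w(t)|\le C(1+|t-t_0|)\qquad\text{on }D.
\]
Suppose $D$ were bounded. Equation \eqref{eq-ode} is linear in $\dot\w$, so Gronwall's inequality along rays would bound $\dot\w$ on $D$. By Cauchy's existence theorem, the Taylor series of $\w$ at the points of $D$ would have radii bounded below, and $\w$ would extend to a larger disc. So $D=\CC$. By Liouville's theorem $\w$ is affine in $t$. Then $\dot\w$ is constant, a contradiction.
\end{proof}

For a skew motion, choose body axes so that $\w=(w,0,\lambda(t))$, with $w>0$ constant and $\lambda$ not constant. Let $K$ be the real vector space of all $(b,z,p,u)\in\RR\times\CC\times\RR^3\times\RR^3$ such that
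\begin{equation}\label{eq-K}
zf_\perp\equiv(Lp+R^Tu)_\perp,\qquad bf_3\equiv(Lp+R^Tu)_3 .
\end{equation}
By \eqref{eq-res}, $\Phi(Q_\zeta,\sigma,p,\eta)=0$ if and only if $(1-\sigma,\ \zeta-\sigma,\ p,\ \sigma\gamma-\eta)\in K$. On $K$ we must then solve two quadratic equations, $|\zeta|^2=1$ and $|\eta|^2=|\gamma|^2$. Two conics can meet with multiplicity three or four, which would give the exponents $1/3$ or $1/4$. The next lemma will exclude this.

\begin{lemma}\label{lem-skew}
For a skew motion, the map $(b,z,p,u)\mapsto(b,z)$ is injective on $K$, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\dim K\le1$;
\item[(ii)] $u=0$ for every element of $K$;
\item[(iii)] $K$ is spanned by $(1,0,0,0)$ and an element $(0,z^0,p^0,u^0)$ with $z^0\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on a subinterval where $\dot\lambda\ne0$. A computation gives
\[
(Lp)_\perp\equiv(i\dot\lambda-\lambda^2)p_\perp+w\lambda p_3,\qquad (Lp)_3\equiv w\lambda p_1 .
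\]
The vector $x=R^Tu$ has constant length, and $\dot x=-\w\times x$ reads
\begin{equation}\label{eq-frenet}
\dot x_1=\lambda x_2,\qquad \dot x_2=-\lambda x_1+wx_3,\qquad \dot x_3=-wx_2 .
\end{equation}
If $x_2$ vanishes on an interval, then $x_1,x_3$ are constant there and $\lambda x_1=wx_3$, so $u=0$.

{\em Step 1: elements with $b=0$.} Here $x_3\equiv-wp_1\lambda$. By \eqref{eq-frenet}, $x_2=p_1\dot\lambda$ and $x_1\equiv p_1\lambda^2/2$, and so
\begin{equation}\label{eq-zf}
zf_\perp\equiv i\dot\lambda\,(p_\perp+p_1)-\lambda^2(p_\perp-p_1/2)+w\lambda p_3 .
\end{equation}
If $p_1=0$, then $u=0$. If $p_1\ne0$, the constancy of $|x|$ gives
\begin{equation}\label{eq-quartic}
\dot\lambda^2=q(\lambda)\doteq-\lambda^4/4+q_2\lambda^2+q_1\lambda+q_0
\end{equation}
with real $q_j$. Being negative at infinity, $q$ is not the square of a real rational function. Therefore, whenever \eqref{eq-quartic} holds,
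\begin{equation}\label{eq-indep}
A(\lambda)+B(\lambda)\dot\lambda=0\quad\Longrightarrow\quad A=B=0
\end{equation}
for real polynomials $A,B$. Taking real and imaginary parts extends this to complex ones.

Now let $b=z=0$. If $p_1\ne0$, then \eqref{eq-zf} and \eqref{eq-indep} give $p_\perp+p_1=0$, whose real part is $2p_1=0$. So $p_1=0$ and $u=0$. The imaginary part of \eqref{eq-zf} then gives $p_2=0$, and the real part gives $p_3=0$. This proves injectivity.

From now on let $\dim K\ge2$. Then $K$ has an element $(0,z^0,p^0,u^0)$ with $z^0\ne0$. For any $(b,z,p,u)\in K$, with $\mu\doteq z/z^0$, we have
\begin{equation}\label{eq-second}
x_\perp\equiv\mu\bigl(i\dot\lambda\,(p^0_\perp+p^0_1)-\lambda^2(p^0_\perp-p^0_1/2)+w\lambda p^0_3\bigr)-(i\dot\lambda-\lambda^2)p_\perp-w\lambda p_3 .
\end{equation}

{\em Step 2: if $p_1^0=0$, then (ii) holds.} Now $x_\perp\equiv(i\dot\lambda-\lambda^2)c+\lambda d$ for some $c=c_1+ic_2$ and $d=d_1+id_2$. That is,
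\[
x_1\equiv-c_2\dot\lambda-c_1\lambda^2+d_1\lambda,\qquad x_2\equiv c_1\dot\lambda-c_2\lambda^2+d_2\lambda .
\]
The first equation of \eqref{eq-frenet} becomes, for a real constant $d_0$,
\begin{equation}\label{eq-lambda}
c_2\ddot\lambda+(3c_1\lambda-d_1)\dot\lambda=c_2\lambda^3-d_2\lambda^2-d_0\lambda .
\end{equation}

Suppose $c_2\ne0$. Put $y=\dot\lambda$, give $\lambda$ weight one and $y$ weight two, and let dots denote polynomial terms of lower weight. Then $\dot y=\lambda^3-3(c_1/c_2)\lambda y+\cdots$, and
\[
wx_3=\dot x_2+\lambda x_1=-\frac{3|c|^2}{c_2}\,\lambda y+\cdots .
\]
The identities $\dot x_3+wx_2=0$ and $|x|^2-|u|^2=0$ are thus polynomial equations in $(\lambda,y)$. Up to nonzero factors, their parts of highest weight are
\[
y^2-3(c_1/c_2)\lambda^2y+\lambda^4\qquad\text{and}\qquad\lambda^2y^2 .
\]
These are coprime. So are the two polynomials, since the highest-weight part of a common factor would divide both. By B\'ezout's theorem they have finitely many common zeros, whereas $\lambda$ takes infinitely many values. Hence $c_2=0$.

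Now $x_1$ is a polynomial in $\lambda$. Suppose it is not constant, so that $(c_1,d_1)\ne0$. By \eqref{eq-lambda}, $\dot\lambda$ is a real rational function of $\lambda$ on a subinterval. So are $x_2$ and $x_3=(\dot x_2+\lambda x_1)/w$. Then $x_1^2+x_2^2+x_3^2=|u|^2$ is an identity of real rational functions, and it bounds the polynomial $x_1$ on $\RR$, a contradiction. So $x_1$ is constant, $x_2=0$ by \eqref{eq-frenet}, and $u=0$.

{\em Step 3: if $p_1^0\ne0$, then (iii) holds.} Now \eqref{eq-quartic} and \eqref{eq-indep} are available, and $\ddot\lambda=q'(\lambda)/2$. Since $(R^Tu^0)_2=p_1^0\dot\lambda$, we can subtract a real multiple of $(0,z^0,p^0,u^0)$ from $(b,z,p,u)$ to remove $\dot\lambda$ from $x_2$. By \eqref{eq-second}, the new element has
\[
x_1=A(\lambda)+\beta\dot\lambda,\qquad x_2=B(\lambda),
\]
with real polynomials $A,B$ and $\beta\in\RR$. The first equation of \eqref{eq-frenet} is $A'\dot\lambda+\beta q'/2=\lambda B$. By \eqref{eq-indep}, $A$ is constant and $B=\beta(q_2-\lambda^2/2)$. The second equation gives $wx_3=A\lambda$, and the third gives $A\dot\lambda=-w^2B$. So $B=0$, and $u=0$.

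Comparing the coefficients of $\dot\lambda$ and $\lambda^2$ in \eqref{eq-second} now yields $\mu(p^0_\perp+p^0_1)=p_\perp=\mu(p^0_\perp-p^0_1/2)$. Hence $\mu=0$ and $p_\perp=0$, and the coefficient of $\lambda$ gives $p_3=0$. The new element is $(b,0,0,0)$. As $\dim K\ge2$, this proves (iii).
\end{proof}

\subsection{Size of the indistinguishable set}

\begin{lemma}\label{lem-bound}
For a multi-axis or skew motion there are a closed set $\Y\subset\G^*$ of zeros of $\Phi$, containing $\xi_0$, and $\beta\in\{1,\frac12\}$ such that $\dist(\xi,\Y)=O(\delta^\beta)$ on every compact $\B\subset\G$. Under (E), one of the following holds:
\begin{itemize}
\item $\beta=\frac12$ and $\Y=\{\xi_0\}$;
\item $\beta=1$ and $\Y$ is finite, with at most two points in $\{\sigma>0\}$;
\item $\beta=1$ and $\Y$ is an ellipse.
\end{itemize}
\end{lemma}
\begin{proof}
{\em Multi-axis motions.} Since $[r_\w]\le\delta$, (F3) gives $Q=I+O(\delta)$. By (F1), $\xi$ is within $O(\delta)$ of the affine space $\mathcal A$ of ambient points with $Q=I$ that satisfy \eqref{eq-example}. By Lemma \ref{lem-multi}, the slice $\sigma=1$ of $\mathcal A$ has dimension at most one, so $\dim\mathcal A\le2$. Let $A$ be the image of $\mathcal A$ under the projection to $\eta$. Apply Lemma \ref{lem-sphere} to $A$ and the sphere $|\eta|=|\gamma|$, and lift the resulting displacement to $\mathcal A$ by a fixed linear right inverse of the projection. This gives the estimate, with $\Y=\mathcal A\cap\G^*$. Under (E) the projection is injective. Then $\Y=\{\xi_0\}$ in the tangent case, and otherwise $\Y$ is a pair of points or an ellipse, with $\beta=1$.

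{\em Skew motions.} Here $[r_\w]=|(Q-I)e_3|\,[\lambda]$. By (F2) and (F1), a displacement of size $O(\delta)$ takes $\xi$ to a point $(Q_\zeta,\sigma,p,\eta)$ with $(1-\sigma,\zeta-\sigma,p,\sigma\gamma-\eta)\in K$. At this point $\sigma\ge-O(\delta)$, and
\[
P_1\doteq|\zeta|^2-1=O(\delta),\qquad P_2\doteq|\eta|^2/|\gamma|^2-1=O(\delta).
\]
We go through the cases of Lemma \ref{lem-skew}. Outcomes in which $\Y$ contains a line cannot occur under (E), by compactness.

(i) If $K=0$, take $\Y=\{\xi_0\}$. Otherwise let $\tau$ be a linear coordinate on $K$. Each $P_j$ is zero or a polynomial of degree exactly two that vanishes at $\tau=0$. If both are zero, $\Y$ is the whole line. If they are linearly independent, then $\tau=O(\delta)$ and $\Y=\{\xi_0\}$. Otherwise they span the multiples of some $\tau(\tau-\tau_1)$. We then get two points and $\beta=1$ if $\tau_1\ne0$, and $\Y=\{\xi_0\}$ with $\beta=\frac12$ if $\tau_1=0$.

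(ii) Here $\eta=\sigma\gamma$, so $\sigma=1+O(\delta)$. After another displacement of size $O(\delta)$ we are in the slice $\sigma=1$, on which $\eta=\gamma$. This slice is mapped injectively onto an affine subspace of the $\zeta$-plane through $\zeta=1$. Lemma \ref{lem-sphere}, applied to the unit circle, gives one of the three conclusions.

(iii) In coordinates $(\sigma,\tau)$ we have $\zeta=\sigma+\tau z^0$ and $\eta=\sigma\gamma-\tau u^0$. So $P_1+1$ and $P_2+1$ are {\em homogeneous} quadratic forms, and $P_1-P_2=\tau\ell$ for a linear form $\ell(\sigma,\tau)$. Dividing $(\sigma,\tau)$ by $\sqrt{1+P_1}=1+O(\delta)$, we reach the conic $\mathcal C=\{P_1=0\}$, which is an ellipse or a pair of lines. We still have $\tau\ell=O(\delta)$.

If $\ell=0$, take $\Y=\mathcal C$ and $\beta=1$. If $\ell$ is a nonzero multiple of $\tau$, then $\tau=O(\sqrt\delta)$ and $\sigma=1+O(\sqrt\delta)$; take $\Y=\{\xi_0\}$. Otherwise $\tau$ and $\ell$ are linear coordinates on the plane. As $\mathcal C$ stays away from the origin, one of them is $O(\delta)$. Setting it to zero and rescaling again, we reach $\Y=\mathcal C\cap\{\tau\ell=0\}$ by a displacement of size $O(\delta)$. This set consists of at most two pairs $\pm(\sigma,\tau)$, so at most two of its points have $\sigma>0$.
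\end{proof}

\begin{proof}[Proof of Claim \ref{claim-main}]
Suppose $sa+Lp\equiv0$ with $(s,p)\ne0$, where we may assume $s\ge0$. The function $\Phi$ is invariant under translation by $\tau(0,s,p,0)$ for $\tau\ge0$. So $\Z$ contains a ray. By \eqref{eq-sandwich}, $\I_\epsilon$ contains a neighborhood of $\xi_0$ and all these translates of it. This is case (d).

Now assume (E). Then $\Z$ is compact, and $\I_\epsilon$ lies in the compact set $\B=\G\cap\{\Phi\le1\}$ for $\epsilon\le\frac12$. The motion is not single-axis, so Lemma \ref{lem-bound} applies, and it shows that $\Z=\Y\cap\G$. Thus exactly one of the descriptions of $\Z$ in (a)--(c) holds.

In cases (b) and (c) we have $\beta=1$. By \eqref{eq-sandwich}, $\I_\epsilon$ lies within distance $C\epsilon$ of $\Y$. Since $\Phi$ is Lipschitz, $\I_\epsilon$ contains all points of $\G\cap\{\sigma>0\}$ within distance $c\epsilon$ of $\Z$. So its diameter has order one. In a nine-dimensional manifold, an $\epsilon$-neighborhood has volume of order $\epsilon^9$ for a finite set, and $\epsilon^8$ for a compact smooth curve. Applying this to $\Y$ and to the part of $\Z$ near $\xi_0$ gives both volume bounds.

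In case (a), $\Y$ is finite and its points other than $\xi_0$ are at a positive distance from $\G$. Hence $|\xi-\xi_0|^2\le C\Phi(\xi)$ on $\B$. Parametrize $\G$ near $\xi_0$ by tangent vectors $y$, so that $\xi=\xi_0+y+O(|y|^2)$. The kernel of $N$ on the tangent space has dimension $k$. Write $y=(y',y'')$, with $y''$ in this kernel and $y'$ orthogonal to it. Then
\[
N(y)\asymp|y'|,\qquad |\Phi-N(y)|\le C|y|^2,\qquad |y|^2\le C\Phi,
\]
and so $\Phi\asymp|y'|+|y''|^2$ near $\xi_0$. By \eqref{eq-sandwich}, $\I_\epsilon$ lies between two boxes with $9-k$ sides of order $\epsilon$ and $k$ sides of order $\sqrt\epsilon$. This gives its diameter and volume.

It remains to see that $k\le2$. For a multi-axis motion, a vector in the kernel has no component along $Q$, so it is parallel to the space $\mathcal A$ above. For a skew motion, it has the form $(\theta\,\widehat{e_3},s,p,-v)$, and then $(-s,\ i\theta-s,\ p,\ s\gamma+v)\in K$. By the injectivity in Lemma \ref{lem-skew}, it is determined by $(\theta,s)$. The examples are in Section \ref{sect-examples}.
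\end{proof}

\begin{proof}[Proof of Claim \ref{claim-explicit}]
If $n$ is a unit axis of $Q$, then $|(Q-I)x|=\|Q-I\|\,|n\times x|$ for all $x$. So $\|Q-I\|\,m_\w\le[r_\w]\le2\epsilon$. With $s=\sigma-1$ and $v=\gamma-\eta=(I-R_B^T)\gamma$, we have
\[
r_\alpha=(Q-I)f-(sa+Lp+R^Tv),
\]
and hence $H(s,p,v)\le\Delta$. This gives $m_\gamma|v|\le\Delta$. Since $|\eta|=|\gamma|$, we have $|v|^2=2\gamma\cdot v$, so also $m_\parallel|v|^2\le2\Delta$. Finally, $m_T|(s,p)|\le\Delta+[R^Tv]\le\Delta+|v|\sup_J|\w|$.
\end{proof}

\section{Single-axis rotation and sensitivity of gravity}\label{app-single}

We now prove Claim \ref{claim-holder}. Throughout, $\B\subset\G\cap\{\sigma>0\}$ is compact. For a single-axis motion, choose axes so that $R=Q_{e^{i\psi(t)}}$, and put $\lambda=\dot\psi$. By \eqref{eq-res},
\begin{equation}\label{eq-single}
r_\alpha\equiv(Q-\sigma I)f-\bigl(hp_\perp+e^{-i\psi}u_\perp,\ 0\bigr),\qquad h\doteq i\dot\lambda-\lambda^2,\qquad u_\perp\doteq\sigma\gamma_\perp-\eta_\perp .
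\end{equation}
So $\Phi$ depends only on $\chi\doteq(Q,\sigma,p,\eta_\perp)$. The component $\eta_3$ of gravity along the axis is constrained only by $|\eta|=|\gamma|$. We first set that constraint aside. Let $\mathcal X$ be the zero set of $\Phi$ in $\SO(3)\times(0,\infty)\times\RR^3\times\CC$.

\begin{lemma}\label{lem-single}
For a single-axis motion whose $\w$ is not identically zero, one of the following statements holds for all $\xi\in\B$.
\begin{enumerate}
\item[(A)] $\chi$ is within $O(\delta^\beta)$ of a point of $\mathcal X$ whose $\eta_\perp$ lies in a fixed finite set. Here $\beta=\frac12$ if $\lambda$ is constant, and $\beta=1$ otherwise.
\item[(B)] $\chi$ is within $O(\delta)$ of a fixed family of points of $\mathcal X$ on which $u_\perp=(e^{i\theta}-\sigma)U$, for a constant $U\in\CC$. The family is parametrized, in a locally Lipschitz way, by an angle $\theta$, by the scale $\sigma\in\Sigma$, and by the components of $\chi$ that are left free. Here $\Sigma$ is $\{1\}$ or $(0,\infty)$.
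\end{enumerate}
\end{lemma}
\begin{proof}
{\em Step 1: $\lambda$ is not constant.} The functions $1,e^{-i\psi},h$ are independent over $\CC$. Otherwise $h=c+de^{-i\psi}$ for some $c,d\in\CC$. Put $y=\im(de^{-i\psi})$. The imaginary part gives $\dot\lambda=\im c+y$, and the derivative of the real part gives $-2\lambda\dot\lambda=\lambda y$. So $y$ is constant on an interval where $\lambda\ne0$, which forces $d=0$. Then $\lambda^2$ is constant, a contradiction.

By (F2) and $[r_\w]\le\delta$, we have $Q=Q_\zeta+O(\delta)$ with $\zeta=e^{i\theta}$. Thus
\[
[(1-\sigma)f_3]=O(\delta),\qquad [(\zeta-\sigma)f_\perp-hp_\perp-e^{-i\psi}u_\perp]=O(\delta).
\]
If $f_\perp$ is not in the span of the three functions, then $\zeta-\sigma$, $p_\perp$ and $u_\perp$ are $O(\delta)$. So is $\sigma-1$, and (A) holds with the single value $\gamma_\perp$. Otherwise $f_\perp\equiv hP+e^{-i\psi}U$ for some $P,U\in\CC$, and $(p_\perp,u_\perp)=(\zeta-\sigma)(P,U)+O(\delta)$. This is (B), with $p_3$ free, and with $\Sigma=(0,\infty)$ if $f_3$ is constant and $\Sigma=\{1\}$ if not.

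{\em Step 2: reduction for constant $\lambda\neq0$.} Now $r_\w$ and $h$ are constant, and $p$ is free. Extend the dot product bilinearly to $\CC^3$ and put $\iso\doteq(1,-i,0)$. Then $\iso\cdot\iso=0$, $Q_\zeta\iso=\zeta\iso$, and $(z,0)=\re(z\iso)$ for $z\in\CC$. Write
\[
f\equiv\re(e^{-i\psi}F)+\textstyle\sum_jh_jn_j,
\]
where $F\in\CC^3$, the $n_j$ form a finite, possibly empty, list of real unit vectors, and the real functions $1,\cos\psi,\sin\psi,h_1,h_2,\dots$ are independent. By \eqref{eq-single} and (F1),
\begin{equation}\label{eq-fourier}
\delta\asymp|(Q-\sigma I)F-u_\perp\iso|+\textstyle\sum_j|(Q-\sigma I)n_j| .
\end{equation}
If $F$ is a nonzero complex multiple of a real unit vector $n$, the first term is at least $c|(Q-\sigma I)n|$, because $\RR^3\cap\CC\iso=\{0\}$. In that case we add $n$ to the list, and \eqref{eq-fourier} remains true.

{\em Step 3: the list is not empty.} By (F2), $\sigma=1+O(\delta)$. If two of the $n_j$ are independent, then $Q-I$ and $u_\perp$ are $O(\delta)$, and (A) holds. Otherwise they are all parallel to one unit vector $n$. Up to $O(\delta)$ we may then assume that $\sigma=1$ and
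\[
Q=I+\sin\theta\,\widehat n+(1-\cos\theta)\,\widehat n^2 .
\]
Suppose $\widehat nF\in\CC\iso$. Either $\widehat nF=0$, and we put $U=0$. Or $n\cdot\iso=0$, so we may take $n=e_3$, and $F\in U\iso+\CC e_3$ for some $U$. In both cases $(Q-I)F=(e^{i\theta}-1)U\iso$, and (B) holds with $\Sigma=\{1\}$.

Suppose $\widehat nF\notin\CC\iso$. The pairs $(c,s)\in\RR^2$ with $s\,\widehat nF+(1-c)\widehat n^2F\in\CC\iso$ form a point or a line, containing $(1,0)$, and $(\cos\theta,\sin\theta)$ is within $O(\delta)$ of this set. By Lemma \ref{lem-sphere} it is within $O(\sqrt\delta)$ of one of at most two exact solutions. Each of them determines $u_\perp$, so (A) holds.

{\em Step 4: the list is empty.} If $F=0$, then (B) holds with $U=0$, $\Sigma=(0,\infty)$ and $Q$ free. Otherwise $\re F$ and $\im F$ are independent. The vector $F'\doteq\sigma F+u_\perp\iso$ equals $QF+O(\delta)$, so the equations
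\begin{equation}\label{eq-gram}
F'\cdot F'=F\cdot F,\qquad|F'|^2=|F|^2
\end{equation}
hold up to $O(\delta)$. They say that the real and imaginary parts of $F'$ have the same Gram matrix as those of $F$. So every exact solution has $F'=Q'F$ for a unique rotation $Q'$. By (F3), it suffices to approximate $(\sigma,u_\perp)$ by an exact solution of \eqref{eq-gram}.

If $F\cdot\iso=0$, then $F=U\iso+ce_3$ with $U\ne0$. The first equation gives $(\sigma^2-1)c^2=O(\delta)$, and the second then gives $|\sigma U+u_\perp|=|U|+O(\delta)$. This is (B), with $Q'=Q_{e^{i\theta}}$, and with $\Sigma=(0,\infty)$ if $c=0$ and $\Sigma=\{1\}$ if not.

If $F\cdot\iso\ne0$, put $\kappa\doteq(F\cdot F)/(2F\cdot\iso)$. The first equation has the solution $u_\perp=\kappa(\sigma^{-1}-\sigma)$, and our $u_\perp$ differs from it by $O(\delta)$. For this value, $F'=\sigma(F-\kappa\iso)+\sigma^{-1}\kappa\iso$, and
\begin{equation}\label{eq-sigma}
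|F'|^2-|F|^2=\sigma^{-2}(\sigma^2-1)\bigl(\sigma^2|F-\kappa\iso|^2-|\kappa\iso|^2\bigr).
\end{equation}
Since $F\ne\kappa\iso$, the right-hand side has at most two positive zeros, counted with multiplicity. It is $O(\delta)$, so $\sigma$ is within $O(\sqrt\delta)$ of one of them. Thus (A) holds.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim-holder}]
By \eqref{eq-sandwich}, $\delta\le2\epsilon$. For multi-axis and skew motions the bound follows from Lemma \ref{lem-bound}, because the nearest point of $\Y$ has $\sigma>0$ when $\delta$ is small.

If $\w$ is identically zero, then $\delta=[(Q-\sigma I)f]$. If $f$ is constant, $\Z=\G$. Otherwise (F2) and (F3) put $(Q,\sigma)$ within $O(\delta)$ of a pair $(Q',1)$ such that $Q'$ fixes every $\dot f(t)$. So $\dist(\xi,\Z)=O(\delta)$.

For the remaining motions we use Lemma \ref{lem-single} and restore the constraint $|\eta|=|\gamma|$. In case (A), let $\eta'_\perp$ belong to the nearby point of $\mathcal X$. It lies in a fixed finite set and $|\eta_\perp|\le|\gamma|$, so $|\eta'_\perp|\le|\gamma|$ when $\delta$ is small. Choose $\eta'_3$ with $|\eta'|=|\gamma|$ and $\eta_3\eta_3'\ge0$. Then
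\[
|\eta_3-\eta_3'|^2\le|\eta_3^2-(\eta_3')^2|=\bigl||\eta_\perp|^2-|\eta'_\perp|^2\bigr|=O(\delta^\beta).
\]
So $\dist(\xi,\Z)=O(\delta^{\beta/2})$, as required.

In case (B), $\eta_\perp=\sigma V-e^{i\theta}U$ on the family, where $V\doteq\gamma_\perp+U$. For a suitable $\theta_0$, the constraint is $G=0$, where
\[
G(\sigma,\theta,\eta_3)\doteq\eta_3^2+\sigma^2|V|^2-2\sigma|UV|\cos(\theta-\theta_0)+|U|^2-|\gamma|^2 .
\]
At the nearby member of the family, with $\eta_3$ unchanged, $G=O(\delta)$. Drop the variable $\sigma$ if $\Sigma=\{1\}$ or $V=0$, and drop $\theta$ if $UV=0$. In the remaining variables, the Hessian at every critical point is diagonal and nonsingular. By the Morse lemma, near a critical zero there are coordinates in which $G=|y_+|^2-|y_-|^2$, and in these the distance to $\{G=0\}$ is at most $\bigl||y_+|-|y_-|\bigr|\le|G|^{1/2}$. Near a regular zero the distance is $O(|G|)$. By compactness, a change of size $O(\sqrt\delta)$ in $(\sigma,\theta,\eta_3)$ makes $G$ vanish, and this yields a point of $\Z$.

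{\em Sharpness.} The exponent $1/2$ was treated in Section \ref{sect-examples}. For $1/4$, take constant true biases, and a spin about a horizontal axis with a synchronous vibration:
\[
R(t)=e^{t\widehat{e_3}},\qquad\gamma=|\gamma|e_1,\qquad f(t)=(2\cos t,\,-\sin t,\,-\sin t),\qquad \ddot T=Rf+\gamma .
\]
Here $F=(2,-i,-i)$, the list is empty, $F\cdot\iso=1$ and $\kappa=1$. The expression \eqref{eq-sigma} equals $2(\sigma-\sigma^{-1})^2$. So every point of $\Z$ with $\sigma>0$ has $\sigma=1$ and $u_\perp=0$, and hence $\eta=\gamma$.

For small $\tau>0$, take $\sigma=1-\tau$, $p=0$ and $u_\perp=\sigma^{-1}-\sigma$. Then $F'=(\sigma+\sigma^{-1},\,-i\sigma^{-1},\,-i\sigma)$. Let $Q$ be the rotation about $e_1$ that takes $(0,1,1)$ to a positive multiple of $(0,\sigma^{-1},\sigma)$. Both $\sigma+\sigma^{-1}$ and $\sigma^2+\sigma^{-2}$ equal $2+O(\tau^2)$, so $QF-F'=O(\tau^2)$, and $\Phi=O(\tau^2)$ by \eqref{eq-fourier}. On the other hand,
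\[
\eta_\perp=\sigma|\gamma|-u_\perp=|\gamma|-(|\gamma|+2)\tau+O(\tau^2),
\]
so $|\eta|=|\gamma|$ is satisfied with $\eta_3\asymp\sqrt\tau$. With $\tau=c\sqrt\epsilon$ and $c$ small, these points belong to $\I_\epsilon$ and tend to $\xi_0$, and their distance from $\Z$ is at least of order $\epsilon^{1/4}$.
\end{proof}

\end{document}
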